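# The Exact Approximation Ratio of Strongly Convex Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analysis of stochastic bilevel optimization (SBO) controls the gap between validation risk and population risk. It leaves open whether either risk is near the optimum, because the bilevel objective can be nonconvex even when both losses are strongly convex. This paper determines how near one can get. Suppose that the outer and inner losses are jointly strongly convex and smooth, with condition numbers $\kappa_f$ and $\kappa_g$, and that the outer loss is nonnegative. We show that the best achievable approximation ratio is
$$\rho^*=1+\frac{\kappa_f(\kappa_g-1)^2}{4\kappa_g}.$$
It is attained by a stable single-timescale stochastic gradient method that computes no hypergradient. Any smaller ratio is NP-hard to attain. It also requires exponentially many queries and a number of training samples linear in the dimension. We further compute the exact worst-case ratios of the two kinds of stationary points that existing methods seek. Both become infinite at small condition numbers, and the ratio for the exact hypergradient is the worse one.

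## 1 Introduction

This paper asks how close to globally optimal an algorithm can get on the SBO problem
$$
\begin{aligned}
&\min_{x\in\mathbb R^{d_1}} R(x):=F(x,y^*(x)), && F(x,y):=\mathbb E_\xi[f(x,y;\xi)],\\
&\text{s.t. } y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}G(x,y), && G(x,y):=\mathbb E_\zeta[g(x,y;\zeta)],
\end{aligned}\tag{1}
$$
where $\xi$ is a validation sample and $\zeta$ is a training sample. We write $R^*=\min_xR(x)$.

The stability theory of (1) was initiated by Bao et al. (2021). Zhang et al. (2024) developed it for single-timescale and two-timescale stochastic gradient descent (SSGD and TSGD). Their most favorable setting has a nonnegative outer loss and strong convexity at both levels (SC-SC). Their low-noise rates assume that the *output of the algorithm* has small risk. This raises a question: if an SC-SC problem has a solution of small risk, do these algorithms find one, and can any algorithm?

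Convergence theory does not answer this. It gives stationary points of $R$ (Ghadimi and Wang, 2018; Pan and Yang, 2026), or global minimizers under an additional hypothesis such as convexity of $R$ itself (Ji and Liang, 2023; Chen et al., 2025). SC-SC does not imply that hypothesis. General bilevel programs are hard (Jeroslow, 1985; Bolte et al., 2024), but those results do not give the achievable accuracy at fixed condition numbers.

Three lines of work are closer to ours. Marcotte (1986) and Gairing et al. (2017) prove approximation ratios for a specific bilevel problem, continuous network design. Perdomo et al. (2020) and Li et al. (2023) bound the additive error of replacing a leader's optimum by an equilibrium. Anagnostides et al. (2026) locate a hardness threshold for computing such equilibria. To our knowledge, the approximability of SC-SC problems has not been determined.

Our contributions are as follows.

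- First, we compute the exact worst-case value of $R(x)/R^*$ at stationary points, both when the hypergradient is dropped and when it is used exactly (Theorem 1).
- Second, we add one auxiliary vector to SSGD. The resulting method attains the ratio $\rho^*$ up to dimension-free sampling errors, and it is stable uniformly in the number of iterations (Theorems 2 and 3).
- Finally, we prove that $\rho^*$ is optimal for polynomial time, for subexponentially many queries, and for sublinearly many training samples (Theorem 4).

Our analysis differs from that of Zhang et al. (2024) in three respects.

- *Type of guarantee.* We compare the population risk with the global optimum. Low noise thereby becomes a property of the problem.
- *Update rule.* The outer gradient is evaluated at a relaxed copy of the inner parameter.
- *Range of parameters.* The step-size interval in their Theorem 2(I) exists only if $2(\mu_f+\mu_g)^2\ge\ell_f^2+\ell_g^2$. For equal constants, this means a condition number of at most $2$. Our results allow arbitrarily large condition numbers.

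**Table 1.** Exact worst-case ratios. Here $\sin\theta=\frac{\kappa_g-1}{\kappa_g+1}$, and $\Psi(r)=\big(\frac{1+r}{1-r}\big)^2$ for $r<1$, while $\Psi(r)=\infty$ for $r\ge1$.

| Output | Ratio | Finite for $\kappa_f=\kappa_g=\kappa$ when |
|---|---|---|
| Zero of the exact hypergradient | $\Psi(\kappa_f\tan^2\theta)$ | $\kappa<3$ |
| Zero of the partial gradient | $\Psi(\kappa_f\tan^2\frac\theta2)$ | $\kappa<3+2\sqrt2$ |
| Relaxed SSGD (optimal) | $1+\kappa_f\tan^2\theta$ | always |

## 2 Problem Formulation

The validation set $D_{m_1}=\{\xi_i\}_{i=1}^{m_1}$ and the training set $D_{m_2}=\{\zeta_j\}_{j=1}^{m_2}$ are independent i.i.d. samples. All norms are Euclidean, and $\nabla_x,\nabla_y$ denote partial gradients in the first and second argument.

**Assumption 1** (Outer function). Each $f(\cdot,\cdot;\xi)$ is nonnegative, $\mu_f$-strongly convex and $\ell_f$-smooth in $(x,y)$, and $\mathbb Ef(0,0;\xi)<\infty$.

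**Assumption 2** (Inner function). Each $g(\cdot,\cdot;\zeta)$ is $\mu_g$-strongly convex and $\ell_g$-smooth in $(x,y)$, with $\ell_g>\mu_g$. Its value and gradient at the origin are square integrable.

**Remark 1.** We take strong convexity jointly in $(x,y)$, as Zhang et al. (2024) do for smoothness. We omit their global Lipschitz condition, which no strongly convex function on the whole space satisfies.

Let $\kappa_f=\ell_f/\mu_f$ and $\kappa_g=\ell_g/\mu_g$, and let $\theta\in(0,\pi/2)$ be as in Table 1. Put
$$s:=\tan\theta=\frac{\kappa_g-1}{2\sqrt{\kappa_g}},\qquad\text{so that}\qquad\rho^*=1+\kappa_fs^2 .$$
Lemma 1 in Appendix A shows that $y^*$ is $s$-Lipschitz. Hence $R$ is continuous and coercive, and $R^*$ is attained.

**Definition 1** (Approximation). A point $x$ is *$\rho$-optimal* if $R(x)\le\rho R^*$.

**Definition 2** (Stationarity). A point $x$ is *partial-stationary* if $\nabla_xF(x,y^*(x))=0$. It is *hyper-stationary* if $y^*$ is differentiable at $x$ and $\nabla R(x)=0$. Let $\rho_{\rm par}$ and $\rho_{\rm hyp}$ be the least constants $\rho$ such that every point of the respective kind is $\rho$-optimal, over all dimensions and all instances with the given condition numbers. If no such constant exists, the value is $\infty$.

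**Remark 2.** SSGD and TSGD combine one or several inner steps along $-\nabla_yg$ with an outer step along $-\nabla_xf$. If the latter is the partial derivative, their mean dynamics rest exactly at the partial-stationary points. Methods that differentiate through the inner solution seek hyper-stationary points. Both notions also apply to the empirical problem, by taking the distributions to be uniform on the data.

**Definition 3** (On-average argument stability; Lei and Ying, 2020). Let $D^{(i)}_{m_1}$ be $D_{m_1}$ with $\xi_i$ replaced by an independent copy. An algorithm $A$ is $l_2(\beta^2)$ on-average argument stable if
$$\frac1{m_1}\sum_{i=1}^{m_1}\mathbb E\big\|A(D_{m_1},D_{m_2})-A(D^{(i)}_{m_1},D_{m_2})\big\|^2\le\beta^2 .$$

## 3 Quantitative Relationship between Stationarity and Optimality

We first determine what stationarity guarantees. All proofs are in the appendices.

**Theorem 1.** Under Assumptions 1 and 2:

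(I) $\rho_{\rm par}=\Psi\big(\kappa_f\tan^2\frac\theta2\big)$.

(II) $\rho_{\rm hyp}=\Psi\big(\kappa_f\tan^2\theta\big)$.

Both values are approached with $d_1=d_2=1$ and deterministic losses. In (II), the points that approach the value are strict local minimizers of $R$.

**Remark 3.** Chords of the graph of $y^*$ make an angle of at most $\theta$ with the $x$-space. At a partial-stationary point, $\nabla F$ is orthogonal to the $x$-space. At a hyper-stationary point, it is orthogonal to the tangent space of the graph, which may tilt the opposite way from the chord leading to the optimum. This doubles the relevant angle.

**Remark 4.** With $t=\tan\frac\theta2$, the finite values can be written as
$$\rho^*=1+\frac{4\kappa_ft^2}{(1-t^2)^2},\qquad \rho_{\rm par}=1+\frac{4\kappa_ft^2}{(1-\kappa_ft^2)^2},\qquad \rho_{\rm hyp}=1+\frac{4\kappa_fs^2}{(1-\kappa_fs^2)^2}.$$
Thus $\rho^*\le\rho_{\rm par}\le\rho_{\rm hyp}$, and the first inequality is strict when $\kappa_f>1$. Moreover, $\rho_{\rm hyp}-1\ge4(\rho^*-1)$. This ranks worst cases only. On a particular instance, hypergradient descent may still improve a given point.

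## 4 Approximation Analysis for Stochastic Bilevel Optimization

### 4.1 Stability and Risk Analysis for Relaxed SSGD

We give the outer level its own copy $u$ of the inner parameter, tied to $y$ by a quadratic penalty. The weights are
$$\nu=\frac{\mu_f}{s^2},\qquad \tau=\frac{3\nu(\mu_g+\ell_g)}{4\mu_g\ell_g}.$$

> **Algorithm 1: Relaxed SSGD**
>
> **Input:** $D_{m_1}$, $D_{m_2}$, number of iterations $K$, step size $\eta$.
> **Initialization:** a fixed $w_0=(x_0,u_0,y_0)$.
>
> For $k=0,\dots,K-1$:
> 1. Draw $\xi\in D_{m_1}$ and $\zeta\in D_{m_2}$ uniformly and independently.
> 2. $x_{k+1}=x_k-\eta\nabla_xf(x_k,u_k;\xi)$
> 3. $u_{k+1}=u_k-\eta\,[\nabla_yf(x_k,u_k;\xi)+\nu(u_k-y_k)]$
> 4. $y_{k+1}=y_k-\eta\tau\nabla_yg(x_k,y_k;\zeta)$
>
> **Output:** $x_K$ and $y_K$.

With $w=(x,u,y)$, the update is $w_{k+1}=w_k-\eta M(w_k;\xi,\zeta)$, where
$$M(w;\xi,\zeta)=\big(\nabla_xf(x,u;\xi),\ \nabla_yf(x,u;\xi)+\nu(u-y),\ \tau\nabla_yg(x,y;\zeta)\big).$$
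Put $\lambda=\frac14\min\{\mu_f,\nu\}$ and $\Lambda=\ell_f+\sqrt2\,\nu+\tau\ell_g$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

(I) Each $M(\cdot;\xi,\zeta)$ is $\Lambda$-Lipschitz and $\lambda$-strongly monotone, that is,
$$\langle M(w;\xi,\zeta)-M(w';\xi,\zeta),\,w-w'\rangle\ge\lambda\|w-w'\|^2 .$$
Its population mean has a unique zero $w^\circ=(x^\circ,u^\circ,y^\circ)$.

(II) Let $V=F(x^\circ,u^\circ)+\frac\nu2\|u^\circ-y^\circ\|^2$. Then
$$V\le R^*\le R(x^\circ)\le\rho^*V .$$

**Remark 5.** The point $x^\circ$ is partial-stationary for the problem in which $F$ is replaced by its Moreau envelope in $y$ (Moreau, 1965). Quadratic splitting is classical. The point here is that the weight $\nu=\mu_f/s^2$ gives both monotone dynamics and a lower bound $V$ on the nonconvex optimum.

For the sampled problem, define
$$\sigma_1^2=2\ell_fR^*,\qquad\sigma_2^2=\tau^2\,\mathbb E\|\nabla_yg(x^\circ,y^\circ;\zeta)\|^2,$$
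$$\delta_K^2=e^{-\eta\lambda K}\|w_0-w^\circ\|^2+\frac2{\lambda^2}\Big(\frac{\sigma_1^2}{m_1}+\frac{\sigma_2^2}{m_2}\Big)+\frac{2\eta}\lambda(\sigma_1^2+\sigma_2^2).$$

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $0<\eta\le\lambda/(4\Lambda^2)$.

(I) Both $\mathbb E R(x_K)$ and $\mathbb EF(x_K,y_K)$ are at most
$$\Big(\sqrt{\rho^*R^*}+\sqrt{\ell_f(1+s^2)/2}\;\delta_K\Big)^2 .$$

(II) For every $K$, Algorithm 1 is $l_2(\beta^2)$ on-average argument stable with
$$\beta^2=\big(2\ell_f\delta_0+\sqrt2\,\sigma_1\big)^2\Big(\frac2{\lambda^2m_1^2}+\frac\eta{\lambda m_1}\Big).$$

**Remark 6.** For large $K$, the step size $\eta=\ln K/(\lambda K)$ gives
$$\delta_K^2=\mathcal O\Big(\frac{R^*}{m_1}+\frac{\sigma_2^2}{m_2}+\frac{\ln K}K\Big).$$
If $m_1,m_2\ge m$ and $R^*=\mathcal O(1/m)$, then $\mathcal O(m\ln m)$ iterations give population risk $\mathcal O(1/m)$. Nothing is assumed about the risk of the output. Given Theorem 2, the proof is the usual contraction argument (Hardt et al., 2016; Zhao et al., 2024).

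**Remark 7.** Theorems 2 and 3 use joint convexity of $g$ only through inequality (2) in Appendix A. Suppose instead that $g$ is $\ell_g$-smooth, $\mu_g$-strongly convex in $y$ alone, and that $\nabla_yg$ is $\ell_{xy}$-Lipschitz in $x$. Young's inequality then gives (2) with $s=\ell_{xy}/\mu_g$ and $\omega=\mu_g/2$. Both theorems therefore hold with $\tau=3\nu/(4\omega)$ and ratio $1+\kappa_f\ell_{xy}^2/\mu_g^2$.

### 4.2 Lower Bound Analysis for General Algorithms

A *query* at $(x,y)$ returns the values and gradients of $f$ and $g$, their Hessians if they exist there, and the exact inner solution $y^*(x)$.

**Theorem 4.** Fix $\kappa_f\ge1$, $\kappa_g>1$ and $1\le\rho<\rho^*$. Consider instances satisfying Assumptions 1 and 2 with $d_1=d$, $d_2=1$, and the known outer loss
$$f(x,y)=\tfrac12\|x\|^2+\tfrac{\kappa_f}2(y-1)^2 .$$
There is a constant $c=c(\kappa_f,\kappa_g,\rho)>0$ such that the following hold.

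(I) *Time.* For rational $\kappa_f,\kappa_g$, finding a $\rho$-optimal point is NP-hard. This holds for explicitly given deterministic $g$ whose values and gradients are computable in polynomial time.

(II) *Queries.* For every randomized algorithm making $q$ queries, there is a deterministic $g$ on which its output is $\rho$-optimal with probability at most $(q+1)e^{-cd}$.

(III) *Samples.* Consider any algorithm with unlimited computation that is given the entire functions $g(\cdot;\zeta_1),\dots,g(\cdot;\zeta_{m_2})$. There is a distribution on which its output is $\rho$-optimal with probability at most $c^{-1}\exp(m_2/c-cd)$.

**Remark 8.** These instances have $y^*(0)=0$, so $R^*\ge\kappa_f/(2\rho^*)$ by (4) in Appendix D. Allowing a vanishing additive error therefore does not evade the theorem. By Markov's inequality, neither does asking only for a bound in expectation. Letting $\kappa_g$ grow shows that no constant ratio is achievable for smooth convex-convex problems under any of the three restrictions.

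## 5 Numerical Evaluations

Table 2 evaluates the closed forms at $\kappa_f=\kappa_g=\kappa$. These are rounded worst-case values; no experiments were run.

**Table 2.** Worst-case ratios for equal condition numbers.

| $\kappa$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\rho_{\rm hyp}$ | 2.78 | ∞ | ∞ | ∞ | ∞ |
| $\rho_{\rm par}$ | 1.27 | 2.40 | 6.76 | 40.9 | ∞ |
| $\rho^*$ | 1.25 | 2 | 3.25 | 5 | 7.25 |

For $\kappa\le2$, the ratio of partial-stationary points is nearly the best achievable. At $\kappa=6$, neither kind of stationarity gives any ratio, while Algorithm 1 guarantees $7.25$.

## 6 Conclusion

SC-SC bilevel optimization can be approximated within $1+\kappa_f(\kappa_g-1)^2/(4\kappa_g)$ by a stable first-order method. Limits on time, queries and training data each rule out a smaller ratio. We have not determined the best ratio when the inner problem is known, computation is unlimited, and only the validation sample is restricted.

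## Appendix A: Auxiliary Lemmas

We use three standard facts (Nesterov, 2018, Section 2.1).

- **(F1)** If $H$ is $\mu$-strongly convex and $\ell$-smooth, then $z\mapsto\nabla H(z)-\frac{\ell+\mu}2z$ is $\frac{\ell-\mu}2$-Lipschitz.
- **(F2)** If $H$ is convex and $\ell$-smooth, then $H(z')\ge H(z)+\langle\nabla H(z),z'-z\rangle+\frac1{2\ell}\|\nabla H(z')-\nabla H(z)\|^2$.
- **(F3)** If $H\ge0$ is $\ell$-smooth, then $\|\nabla H\|^2\le2\ell H$. Substituting this in the quadratic upper bound shows that $\sqrt H$ is $\sqrt{\ell/2}$-Lipschitz.

**Lemma 1.** Let $\omega=\mu_g\ell_g/(\mu_g+\ell_g)$. For all $z=(x,y)$, $z'=(x',y')$ and $\zeta$,
$$\langle\nabla_yg(z;\zeta)-\nabla_yg(z';\zeta),\,y-y'\rangle\ge\omega\big(\|y-y'\|^2-s^2\|x-x'\|^2\big).\tag{2}$$
Consequently, $y^*$ is $s$-Lipschitz.

*Proof.* By (F1), the left side is at least
$$\tfrac{\ell_g+\mu_g}2\big(\|y-y'\|^2-\sin\theta\,\|y-y'\|\,\|z-z'\|\big)\ge\tfrac{\ell_g+\mu_g}4\big(\|y-y'\|^2-\sin^2\theta\,\|z-z'\|^2\big).$$
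This equals the right side of (2), because $\cos^2\theta=4\mu_g\ell_g/(\mu_g+\ell_g)^2$. For the last claim, average (2) over $\zeta$ at two points of the graph of $y^*$. The left side then vanishes. ∎

The next proof combines interpolation inequalities in the manner of Taylor et al. (2017).

**Lemma 2.** Let $\alpha\in(0,\pi/2)$ satisfy $r:=\kappa_f\tan^2\frac\alpha2<1$. If
$$|\langle\nabla F(z),\Delta\rangle|\le\sin\alpha\,\|\nabla F(z)\|\,\|\Delta\|,$$
then $F(z)\le\Psi(r)F(z+\Delta)$.

*Proof.* Since $\Psi(r)\ge1$ and $\min F\ge0$, it suffices to treat $F-\min F$. After scaling and translating, assume that $\mu_f=1$ and $F(0)=\min F=0$. Assume also $L:=\kappa_f-1>0$; the case $\kappa_f=1$ follows by letting $\kappa_f\downarrow1$. The function $H=F-\frac12\|\cdot\|^2$ is then convex, nonnegative and $L$-smooth.

Put $\gamma=\frac{1-r}{1+r}\in(0,1)$, $p=\nabla H(z)$ and $p'=\nabla H(z+\Delta)$. Facts (F2) and (F3) give
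$$H(z+\Delta)\ge H(z)+\langle p,\Delta\rangle+\frac{\|p'-p\|^2}{2L},\qquad H(z+\Delta)\ge\frac{\|p'\|^2}{2L},\qquad H(z)\ge\frac{\|p\|^2}{2L}.$$
Add these with weights $\gamma$, $1-\gamma$ and $\gamma(1-\gamma)$. Since $\gamma\|p'-p\|^2+(1-\gamma)\|p'\|^2\ge\gamma(1-\gamma)\|p\|^2$, we obtain
$$H(z+\Delta)-\gamma^2H(z)\ge\gamma\langle p,\Delta\rangle+\frac{\gamma(1-\gamma)}L\|p\|^2 .$$
Let $A=1/(1-\gamma^2)$ and $B=L/(2\gamma(1-\gamma))$. Then
$$
\begin{aligned}
2F(z+\Delta)-2\gamma^2F(z)
&\ge\frac{\|z\|^2}A+2\langle z,\Delta\rangle+\|\Delta\|^2+\frac{\|p\|^2}B+2\gamma\langle p,\Delta\rangle\\
&=\frac{\|z+A\Delta\|^2}A+\frac{\|p+\gamma B\Delta\|^2}B-\gamma^2(A+B)\|\Delta\|^2\\
&\ge\frac{\|\nabla F(z)+(A+\gamma B)\Delta\|^2}{A+B}-\gamma^2(A+B)\|\Delta\|^2 .
\end{aligned}\tag{3}
$$
The equality uses $A-1=\gamma^2A$. The last step uses Cauchy–Schwarz and $\nabla F(z)=z+p$.

By hypothesis, the component of $\Delta$ orthogonal to $\nabla F(z)$ has norm at least $\cos\alpha\,\|\Delta\|$. The last numerator in (3) is therefore at least $(A+\gamma B)^2\cos^2\alpha\,\|\Delta\|^2$. Finally,
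$$\frac{\gamma(A+B)}{A+\gamma B}=\frac{\kappa_f(1+\gamma)-(1-\gamma)}{\kappa_f(1+\gamma)+(1-\gamma)}=\frac{1-\tan^2\frac\alpha2}{1+\tan^2\frac\alpha2}=\cos\alpha .$$
So (3) is nonnegative, and the claim follows from $\gamma^{-2}=\Psi(r)$. ∎

All our hard instances come from one inner loss. Let $S$ be a compact convex subset of the unit ball of $\mathbb R^d$ containing $0$, and let $h_S(x)=\max_{v\in S}\langle v,x\rangle$. For a parameter $a>0$, define
$$\mathcal C_S=\{t(av,-1):t\ge0,\ v\in S\},\qquad g_S(z)=\tfrac12\|z\|^2+\tfrac{\kappa_g-1}2\|\Pi_Sz\|^2,$$
where $\Pi_S$ is the projection onto the closed convex cone $\mathcal C_S$. The polar cone is $\mathcal C_S^\circ=\{(x,y):ah_S(x)\le y\}$.

By Moreau's decomposition, $\Pi_Sz=z_1$ exactly when $z=z_1+z_2$ with $z_1\in\mathcal C_S$, $z_2\in\mathcal C_S^\circ$ and $z_1\perp z_2$. The function $\frac12\|\Pi_Sz\|^2=\frac12\operatorname{dist}^2(z,\mathcal C_S^\circ)$ is convex, and its gradient $\Pi_Sz$ is $1$-Lipschitz. Thus $g_S$ is $1$-strongly convex and $\kappa_g$-smooth.

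**Lemma 3.** Let $S$ be random with finitely many values, and let $y^*$ be the solution map of $G=\mathbb Eg_S$.

(I) For all $x$, $\ y^*(x)\le(\kappa_g-1)a\,\mathbb Eh_S(x)$.

(II) If a fixed unit vector $v$ always lies in $S$, then $y^*(tv)=s_at$ for $t\ge0$, where $s_a=\frac{(\kappa_g-1)a}{a^2+\kappa_g}$. For $a=\sqrt{\kappa_g}$, we have $s_a=s$.

*Proof.* (I) Write $\Pi_S(x,y)=t(av,-1)$, so that $\partial_yg_S=y-(\kappa_g-1)t$. Orthogonality in Moreau's decomposition gives
$$t^2(a^2\|v\|^2+1)=t(a\langle v,x\rangle-y).$$
Hence $t\le ah_S(x)$ whenever $y\ge0$. It follows that $\partial_yG\ge0$ at $y=(\kappa_g-1)a\,\mathbb Eh_S(x)$, and $\partial_yG$ is strictly increasing in $y$.

(II) We have the orthogonal decomposition
$$(tv,s_at)=\frac{at}{a^2+\kappa_g}(av,-1)+\frac{t(1+as_a)}{a^2+1}(v,a).$$
The first term lies in $\mathcal C_S$. The second lies in $\mathcal C_S^\circ$, since $h_S(v)=1$. Therefore $\partial_yg_S(tv,s_at)=s_at-(\kappa_g-1)at/(a^2+\kappa_g)=0$ for every value of $S$. ∎

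## Appendix B: Proof of Theorem 1

*Upper bounds.* We may assume that the claimed value is finite. Let $z=(x,y^*(x))$, and let $z+\Delta$ be an optimal point of the graph, with $\Delta=(\Delta_x,\Delta_y)$. We may assume that $\Delta$ and $\nabla F(z)$ are nonzero, since otherwise $x$ is optimal. By Lemma 1, $\|\Delta_y\|=\sin\theta_1\|\Delta\|$ for some $\theta_1\in[0,\theta]$.

If $x$ is partial-stationary, then $\nabla_xF(z)=0$, and Lemma 2 applies with $\alpha=\theta$.

If $x$ is hyper-stationary, then $\nabla_xF(z)=-J^\top\nabla_yF(z)$, where the Jacobian $J$ of $y^*$ has operator norm at most $s$. Hence $\|\nabla_xF(z)\|=\sin\theta_2\|\nabla F(z)\|$ for some $\theta_2\in[0,\theta]$. Cauchy–Schwarz in each block gives
$$|\langle\nabla F(z),\Delta\rangle|\le\sin(\theta_1+\theta_2)\,\|\nabla F(z)\|\,\|\Delta\| .$$
The condition $\kappa_fs^2<1$ implies $2\theta<\pi/2$. So Lemma 2 applies with $\alpha=2\theta$.

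*Lower bounds.* Take $d=1$, $S=[-1,1]$ and $a=\sqrt{\kappa_g}$. Lemma 3 gives $y^*(x)=s|x|$. The right branch of this graph has unit normal $n=(-\sin\theta,\cos\theta)$.

- For (I), let $e=(0,1)$ and $\alpha=\theta$.
- For (II), let $e=(\sin\theta,\cos\theta)$, the normal of the left branch, and let $\alpha=2\theta$.

In both cases, $\alpha$ is the angle between $e$ and $n$. Suppose first that $r=\kappa_f\tan^2\frac\alpha2<1$. Let $P$ be the symmetric matrix with eigenvalue $\kappa_f$ along $e+n$ and eigenvalue $1$ along $e-n$. With $c_0=\cos^2(\alpha/2)/\kappa_f$,
$$e^\top P^{-1}e=n^\top P^{-1}n=c_0(1+r),\qquad n^\top P^{-1}e=c_0(1-r).$$
For $\epsilon\ge0$, put $z_\epsilon=(-\epsilon,s\epsilon)$ and
$$F_\epsilon(z)=\tfrac12(z-z_\epsilon-P^{-1}e)^\top P\,(z-z_\epsilon-P^{-1}e).$$
Then $\nabla F_\epsilon(z_\epsilon)=-e$ and $F_\epsilon(z_\epsilon)=c_0(1+r)/2$. For $\epsilon>0$, the point $x=-\epsilon$ is therefore stationary in the required sense. In case (II) it is a strict local minimizer, because $R$ is a strictly convex quadratic on $x<0$.

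The minimum of $F_0$ on the line $n^\perp$ is
$$\frac{(n^\top P^{-1}e)^2}{2\,n^\top P^{-1}n}=\frac{c_0(1-r)^2}{2(1+r)} .$$
It is attained on the right branch, because the derivative of $F_0$ at the origin along $(\cos\theta,\sin\theta)$ is $-\sin\alpha<0$. Evaluating $F_\epsilon$ at this minimizer and letting $\epsilon\downarrow0$ shows that the worst-case ratio is at least $\Psi(r)$.

If $r\ge1$, use smaller values of $\kappa_g$ for which $r\uparrow1$. These instances belong to the original class, and their ratios are unbounded. ∎

## Appendix C: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* (I) The Lipschitz bound follows from the triangle inequality. Write $w-w'=(\Delta_x,\Delta_u,\Delta_y)$. We use strong convexity of $f$, inequality (2) with $\tau\omega=3\nu/4$, and
$$\langle\Delta_u-\Delta_y,\Delta_u\rangle\ge\tfrac12(\|\Delta_u\|^2-\|\Delta_y\|^2).$$
The inner product in the statement is then at least
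$$\mu_f(\|\Delta_x\|^2+\|\Delta_u\|^2)+\tfrac\nu2(\|\Delta_u\|^2-\|\Delta_y\|^2)+\tfrac{3\nu}4(\|\Delta_y\|^2-s^2\|\Delta_x\|^2).$$
Since $\nu s^2=\mu_f$, this is at least
$$\tfrac{\mu_f}4\|\Delta_x\|^2+\mu_f\|\Delta_u\|^2+\tfrac\nu4\|\Delta_y\|^2\ge\lambda\|w-w'\|^2 .$$
The mean $\bar M$ inherits both properties. Hence $w\mapsto w-\lambda\Lambda^{-2}\bar M(w)$ is a contraction, and $\bar M$ has a unique zero.

(II) The third block of $\bar M(w^\circ)=0$ says that $y^\circ=y^*(x^\circ)$. The first two blocks say that $(x^\circ,u^\circ)$ minimizes the $\mu_f$-strongly convex function $F(x,u)+\frac\nu2\|u-y^\circ\|^2$, with minimum value $V$. Taking $u=y^*(x)$ gives, for every $x$,
$$R(x)+\tfrac\nu2\|y^*(x)-y^*(x^\circ)\|^2\ge V+\tfrac{\mu_f}2\|x-x^\circ\|^2 .$$
By Lemma 1 and $\nu s^2=\mu_f$, the quadratic term on the left is at most the one on the right. Hence $R^*\ge V$. By (F3) and Cauchy–Schwarz,
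$$\sqrt{R(x^\circ)}\le\sqrt{F(x^\circ,u^\circ)}+\sqrt{\ell_f/2}\,\|u^\circ-y^\circ\|\le\sqrt{(1+\ell_f/\nu)V}=\sqrt{\rho^*V}.\qquad∎$$

*Proof of Theorem 3.* (I) Since $\bar M(w^\circ)=0$,
$$M(w^\circ;\xi,\zeta)=\big(\nabla f(x^\circ,u^\circ;\xi)-\nabla F(x^\circ,u^\circ),\ \tau\nabla_yg(x^\circ,y^\circ;\zeta)\big).$$
Both blocks are centered. By (F3) and Theorem 2, the first has second moment at most $2\ell_fF(x^\circ,u^\circ)\le\sigma_1^2$. The second has second moment $\sigma_2^2$. Let $\hat M$ be the average of $M(w^\circ;\xi_i,\zeta_j)$ over all $i,j$. Then
$$\mathbb E\|\hat M\|^2\le\sigma_1^2/m_1+\sigma_2^2/m_2 .$$

Put $e_k=w_k-w^\circ$. Expand $\|e_{k+1}\|^2$, and use strong monotonicity together with
$$\|M(w_k;\xi,\zeta)\|^2\le2\Lambda^2\|e_k\|^2+2\|M(w^\circ;\xi,\zeta)\|^2 .$$
The indices drawn at step $k$ are independent of the data and of $e_k$. Therefore
$$\mathbb E\|e_{k+1}\|^2\le(1-2\eta\lambda+2\eta^2\Lambda^2)\,\mathbb E\|e_k\|^2-2\eta\,\mathbb E\langle\hat M,e_k\rangle+2\eta^2(\sigma_1^2+\sigma_2^2).$$
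We have $2\eta\Lambda^2\le\lambda/2$ and $2|\langle\hat M,e_k\rangle|\le\frac\lambda2\|e_k\|^2+\frac2\lambda\|\hat M\|^2$. Hence
$$\mathbb E\|e_{k+1}\|^2\le(1-\eta\lambda)\,\mathbb E\|e_k\|^2+\tfrac{2\eta}\lambda\,\mathbb E\|\hat M\|^2+2\eta^2(\sigma_1^2+\sigma_2^2).$$
Unrolling gives $\mathbb E\|e_K\|^2\le\delta_K^2$.

By (F3) and Lemma 1, both $\sqrt R$ and $\sqrt F$ are $\sqrt{\ell_f(1+s^2)/2}$-Lipschitz. Also $F(x^\circ,y^\circ)=R(x^\circ)\le\rho^*R^*$. Minkowski's inequality completes the proof.

(II) Fix $i$. Let $w'_k$ be the run that uses the same indices, with $\xi_i$ replaced by $\tilde\xi_i$. Define
$$p_k=\|\nabla f(x'_k,u'_k;\xi_i)-\nabla f(x'_k,u'_k;\tilde\xi_i)\| .$$
Compare both gradients with their values at $(x^\circ,u^\circ)$. Since $w'_k$ has the law of $w_k$ and $\delta_k\le\delta_0$,
$$(\mathbb Ep_k^2)^{1/2}\le b:=2\ell_f\delta_0+\sqrt2\,\sigma_1 .$$
An update with common samples multiplies squared distances by at most $1-2\eta\lambda+\eta^2\Lambda^2\le1-\frac32\eta\lambda$. Index $i$ is drawn with probability $1/m_1$, independently of the data and the past, and it adds at most $\eta p_k$ to the distance. Thus $D_k^2=\mathbb E\|w_k-w'_k\|^2$ satisfies
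$$
\begin{aligned}
D_{k+1}^2&\le(1-\tfrac32\eta\lambda)D_k^2+\frac{2\eta bD_k}{m_1}+\frac{\eta^2b^2}{m_1}\\
&\le(1-\eta\lambda)D_k^2+\eta b^2\Big(\frac2{\lambda m_1^2}+\frac\eta{m_1}\Big).
\end{aligned}
$$
As $D_0=0$, we obtain $D_K^2\le\beta^2$. ∎

## Appendix D: Proof of Theorem 4

*Common step.* For $b\ge0$,
$$\min_{t\ge0}\Big\{\tfrac12t^2+\tfrac{\kappa_f}2(1-bt)_+^2\Big\}=\frac{\kappa_f}{2(1+\kappa_fb^2)},\tag{4}$$
and the minimizer satisfies $bt<1$. Choose a rational $a$ near $\sqrt{\kappa_g}$, and then a small rational $\epsilon\in(0,1)$, such that
$$1+\kappa_fs_a^2>\rho\,(1+\kappa_fb^2),\qquad b:=3(\kappa_g-1)a\epsilon .$$
Suppose that $S$ always contains a fixed unit vector. Lemma 3(II) and (4) give $R^*\le\kappa_f/(2(1+\kappa_fs_a^2))$. If $\mathbb Eh_S(x)\le3\epsilon\|x\|$, then Lemma 3(I) gives $y^*(x)\le b\|x\|$, and (4) gives $R(x)>\rho R^*$. Hence
$$x\text{ is }\rho\text{-optimal}\quad\Longrightarrow\quad\mathbb Eh_S(x)>3\epsilon\|x\|.\tag{5}$$

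*Part (I).* A Label Cover instance consists of a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $\pi_{ij}:\Sigma\to\Sigma$ for each edge $(i,j)$. A labeling satisfies an edge if $\pi_{ij}$ sends the label of $i$ to that of $j$. The value is the largest fraction of edges that one labeling satisfies. For every $\epsilon>0$, there is an alphabet for which it is NP-hard to distinguish value $1$ from value at most $\epsilon^2$ (Arora et al., 1998; Raz, 1998).

We encode this as norm maximization over a polytope, a problem known to be hard to approximate (Brieden, 2002; see also Bellare and Rogaway, 1995). We give the encoding because its normalization matters here.

By taking $|E|$ disjoint copies, assume that $|E|$ is a perfect square. Give each vertex $i$ a vector $p_i\in\mathbb R_{\ge0}^\Sigma$, subject to
$$\sum_\sigma p_i(\sigma)\le1,\qquad p_j(\pi_{ij}(\sigma))\ge p_i(\sigma)\quad\text{for all }(i,j)\in E,\ \sigma\in\Sigma .$$
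Let $S$ be the set of all resulting vectors $v=|E|^{-1/2}(p_i)_{(i,j)\in E}$. It contains $0$, lies in the unit ball, and is a rational linear image of an explicit polytope. Computing $\Pi_S$ is a convex quadratic program, so $g_S$ and $\nabla g_S$ are computable in polynomial time.

Label the vertices independently according to the $p_i$, assigning any leftover probability arbitrarily. Edge $(i,j)$ is satisfied with probability at least
$$\sum_\sigma p_i(\sigma)\,p_j(\pi_{ij}(\sigma))\ge\|p_i\|^2 .$$
So the value is at least $\|v\|^2$ for every $v\in S$. If the value is at most $\epsilon^2$, it follows that $h_S(x)\le\epsilon\|x\|$ for all $x$.

If the value is $1$, the indicators of a satisfying labeling give a unit vector in $S$. By (5), every $\rho$-optimal $x$ then has $h_S(x)>3\epsilon\|x\|$. Since $h_S(x)$ is the value of a linear program, a $\rho$-optimal point distinguishes the two cases in polynomial time.

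*Part (II).* We hide a random direction, following Nemirovski and Yudin (1983). Let $S_0$ be the ball of radius $\epsilon$. Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and put $S=\operatorname{conv}(S_0\cup\{v\})$.

We claim that $g_S(x,\cdot)=g_{S_0}(x,\cdot)$ whenever $\langle v,x\rangle\le\epsilon\|x\|$. Let $z=(x,y)$. By rotational symmetry, the projection $z-\Pi_{S_0}z$ of $z$ onto $\mathcal C^\circ_{S_0}$ has the form $(tx,y')$ with $t\ge0$. Since $h_S(tx)=h_{S_0}(tx)$, this point also lies in $\mathcal C_S^\circ$. Moreover $\mathcal C_{S_0}\subseteq\mathcal C_S$. Moreau's decomposition gives $\Pi_Sz=\Pi_{S_0}z$, which proves the claim.

A query with $\langle v,x\rangle<\epsilon\|x\|$ therefore receives the same answer from $g_S$ and $g_{S_0}$, because the strict inequality persists in a neighborhood. The same is true of a query with $x=0$:

- Near $(0,y)$, both functions equal $\frac12\|z\|^2$ if $y>0$, and $\frac{\kappa_g}2\|z\|^2$ if $y<0$.
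- At the origin, both have zero value, zero gradient and no Hessian.
- Both have $y^*(0)=0$.

Fix the algorithm's random seed and run it on $g_{S_0}$. Its queries and its output give $q+1$ points $x$ that do not depend on $v$. By Hoeffding's inequality, all the nonzero ones satisfy $\langle v,x\rangle<\epsilon\|x\|$, except with probability at most $(q+1)e^{-\epsilon^2d/2}$. On that event, the run on $g_S$ is identical, and its output is not $\rho$-optimal by (5). Averaging over the seed and fixing a suitable $v$ proves (II).

*Part (III).* We use random subsets of nearly orthogonal vectors, a device from Feldman (2016). By Hoeffding's inequality and a union bound, there is a set $W$ of $N=\lfloor e^{\epsilon^4d/16}\rfloor$ unit vectors whose pairwise inner products are at most $\epsilon^2/2$.

Let $W(x)=\{v\in W:\langle v,x\rangle>\epsilon\|x\|\}$ and $k=|W(x)|$. Then
$$k^2\epsilon^2\le\Big\|\sum_{v\in W(x)}v\Big\|^2\le k+\frac{k^2\epsilon^2}2,$$
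so $k\le2/\epsilon^2$.

Choose $v^*\in W$ uniformly. A training sample $\zeta\subseteq W$ always contains $v^*$, and contains each other element independently with probability $p=\epsilon^3$. Its loss is $g_S$ with $S=\operatorname{conv}(\{0\}\cup\zeta)$. If $v^*\notin W(x)$, then
$$\mathbb E_\zeta h_S(x)\le\big(\epsilon+p\,|W(x)|\big)\|x\|\le3\epsilon\|x\| .$$
By (5), a $\rho$-optimal output $x$ must therefore have $v^*\in W(x)$.

Reveal the sets $\zeta_1,\dots,\zeta_{m_2}$ to the algorithm, and let $I$ be their intersection. The likelihood of the data is the same for every $v^*\in I$ and is zero otherwise. So the posterior of $v^*$ is uniform on $I$. Furthermore, $|I|-1$ is binomial with parameters $N-1$ and $p^{m_2}$, which gives $\mathbb E[1/|I|]\le1/(Np^{m_2})$. The success probability, averaged over $v^*$, is thus at most
$$\frac2{\epsilon^2}\,\mathbb E\frac1{|I|}\le\frac4{\epsilon^2}\exp\Big(3m_2\ln\frac1\epsilon-\frac{\epsilon^4d}{16}\Big).$$
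Fixing a suitable $v^*$ and taking $c$ small enough completes the proof. ∎
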